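\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{A short stability proof for event-triggered controllers\\ based on the supremum norm of the sampling error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the event-triggered stabilization theorem of Zhu, Chen, Hill and Du. The theorem assumes a continuously differentiable feedback under which the plant is input-to-state stable with respect to the actuation error, and input-to-output stable from that error to the derivative of the feedback. We derive both stability and convergence from one inequality on a single sampling interval. The triggering gain only has to exceed the input-to-output gain pointwise and be linearly bounded near zero, which is less than was originally required. The closed loop is then globally asymptotically stable and Zeno-free, uniformly on bounded sets of initial states. The same argument proves the companion theorem for two subsystems that satisfy a small gain condition. No upper bound on the sampling intervals is used, and an example shows that none need exist.
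\end{abstract}

\section{Introduction}

A feedback law running on a digital processor is refreshed only at discrete instants, and each refresh costs computation and communication. In event-triggered control these instants are selected on line from measured signals, e.g., \cite{Tabuada,LiuJiang}. A selection rule should preserve the stability of the continuous-time design. It should also be Zeno-free, that is, it should not call for arbitrarily fast sampling.

Such rules are often obtained by emulation. One starts from a continuous-time controller that gives input-to-state stability (ISS) with respect to the sampling error, in Lyapunov form as in \cite{Tabuada} or in max-form as in \cite{LiuJiang}, and samples so as to enforce a small gain condition. A survey is given in \cite[Section~4]{JiangLiu}. Zhu, Chen, Hill and Du \cite{ZCHD} worked with the actuation error. They wrote it as the integral of the derivative of the feedback, a device from sampled-data analysis, e.g., \cite{TNK}, and assumed input-to-output stability (IOS) with this derivative as the output. Their law uses only the time elapsed since the last sample and the supremum of the error over that time. Their main result \cite[Theorem~2.1]{ZCHD} states that, for a suitable triggering gain, the law is globally asymptotically stabilizing and Zeno-free. Related designs appear in \cite{Khan,ZhuChen}.

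The only proof of this theorem that we know is the original one. It bounds the auxiliary output by contradiction, with a preliminary estimate of the sampling intervals nested inside. For convergence it introduces an upper bound on these intervals, derives a recursion over dyadic time windows, and iterates a fixed contraction factor to reach a second contradiction.

The present paper makes three contributions. First, we prove the theorem from a single inequality, without the nested estimate, the upper bound or the iteration. Two restrictions on the triggering gain disappear with these steps, namely a fixed margin over the IOS gain and a positive slope at zero. Second, the same argument proves the theorem for interconnected systems \cite[Theorem~2.2]{ZCHD} under its ISS, output-bound and small gain assumptions, without the lemma quoted there. Third, we show by an example that the sampling intervals can be unbounded under the hypotheses of \cite{ZCHD}. Avoiding the upper bound therefore also closes a gap in the original proof.

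Several ingredients are borrowed. Applying a gain inequality first to suprema and then to upper limits is the classical way to prove nonlinear small gain theorems \cite{JTP,CPT}; see \cite{Teel,TWJ} for systems with bounded delays. The observation that the law bounds the error in terms of the auxiliary output is in \cite{ZCHD}, as are the restarting of the IOS estimate at a later time and the bounds \eqref{eq:bounds}. What we add is to close the loop on the error itself, and to use the fact that the law makes the error small on a long sampling interval. No small gain theorem is invoked. The only outside facts used are Peano's existence theorem and the continuation of bounded solutions.

\medskip
\noindent\textbf{Notation.} The Euclidean norm is $\|\cdot\|$, and $\|x_{[a,b]}\|:=\sup_{a\le t\le b}\|x(t)\|$ for a signal $x$. The comparison classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning, and $\inf\emptyset=\infty$.

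\section{Main results}

\subsection{Event-Triggered Control Method}

Let the plant be
\begin{equation}\label{eq:plant}
\dot x=f(x,u),\qquad y=h(x),
\end{equation}
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, where $f$ is continuous, $f(0,0)=0$, and $h$ is continuously differentiable. A continuously differentiable feedback $g$ is applied through a zero-order hold,
\begin{equation}\label{eq:hold}
u(t)=g(y(t_k)),\qquad t\in[t_k,t_{k+1}),
\end{equation}
where we may take $t_0=0$ by time invariance. On $[t_k,t_{k+1})$, define the auxiliary output and the sampling error by
\begin{equation}\label{eq:r}
\xi(t)=\frac{d}{dt}\,g(y(t)),\qquad
r(t)=g(y(t))-g(y(t_k))=\int_{t_k}^t\xi(s)\,ds .
\end{equation}
The state then satisfies
\begin{equation}\label{eq:loop}
\dot x=f\big(x,\,g(h(x))-r\big).
\end{equation}
For a triggering gain $\bar\gamma\in\mathcal K_\infty$, the law of \cite{ZCHD} is
\begin{equation}\label{eq:law}
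t_{k+1}=\inf\big\{t>t_k:\ (t-t_k)\,\bar\gamma(\rho_k(t))>\rho_k(t)\big\},
\qquad \rho_k(t):=\|r_{[t_k,t]}\| .
\end{equation}

In \eqref{eq:law}, the error is evaluated without reset, along a maximal solution of \eqref{eq:plant} from $x(t_k)$ with the input frozen at $g(y(t_k))$. Thus $\rho_k$ is continuous and $\rho_k(t_k)=0$. Since $f$ is continuous, such a solution exists, and it is defined for all future times unless it is unbounded. Sampling stops if $t_{k+1}=\infty$.

A closed-loop solution is a concatenation of these arcs, defined on an interval $[0,T^*)$. We assume neither uniqueness nor $t_{k+1}>t_k$. By construction, $T^*<\infty$ is possible only if the $t_k$ have a finite limit or $x$ is unbounded. Each $t<T^*$ lies in some $[t_k,t_{k+1})$, so $r$ is bounded and piecewise continuous on $[0,t]$. There are two objectives.
\begin{enumerate}
\item[1)] \emph{Stabilization}: every solution has $T^*=\infty$, and the origin is globally asymptotically stable.
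\item[2)] \emph{Zeno-free behavior}: every solution has $\inf_k(t_{k+1}-t_k)>0$.
\end{enumerate}
We say that they are achieved \emph{uniformly} if, for each bounded set of initial states, the convergence to zero is uniform and the sampling intervals have a common positive lower bound.

The following is Assumption~2.1 of \cite{ZCHD}, with the initial time written as $a$.

\begin{assumption}\label{ass:main}
There exist $\beta,\tilde\beta\in\mathcal{KL}$ and $\gamma,\tilde\gamma\in\mathcal K_\infty$ such that the solutions of \eqref{eq:loop}, for every bounded piecewise continuous input $r$, satisfy for $t>a$
\begin{align}
\|x(t)\|&\le\max\{\tilde\beta(\|x(a)\|,t-a),\ \tilde\gamma(\|r_{[a,t]}\|)\},\label{eq:iss}\\
\|\xi(t)\|&\le\max\{\beta(\|x(a)\|,t-a),\ \gamma(\|r_{[a,t]}\|)\}.\label{eq:ios}
\end{align}
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $\bar\gamma\in\mathcal K_\infty$ satisfy
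\begin{equation}\label{eq:gain}
\bar\gamma(s)>\gamma(s)\quad\forall s>0,\qquad
\limsup_{s\to0^+}\frac{\bar\gamma(s)}{s}<\infty .
\end{equation}
Then the controller \eqref{eq:hold} with the law \eqref{eq:law} achieves Objectives 1) and 2) uniformly.
\end{theorem}

\begin{proof}
Fix $c>0$ and take any solution with $\|x(0)\|\le c$. For $0\le a\le t_k<t<\min\{t_{k+1},T^*\}$,
\begin{equation}\label{eq:key}
\bar\gamma(\|r(t)\|)\ \le\ \frac{\rho_k(t)}{t-t_k}\ \le\ \sup_{t_k<s\le t}\|\xi(s)\|
\ \le\ \max\{\beta(\|x(a)\|,t_k-a),\ \gamma(\|r_{[a,t]}\|)\}.
\end{equation}
The three inequalities follow from \eqref{eq:law}, \eqref{eq:r} and \eqref{eq:ios}, respectively. At the sampling instants, $r=0$.

\smallskip
(1) \emph{Stability.} Put $a=0$ in \eqref{eq:key} and take the supremum over all times up to $t$:
\[
\bar\gamma(\|r_{[0,t]}\|)\le\max\{\beta(c,0),\ \gamma(\|r_{[0,t]}\|)\}.
\]
By \eqref{eq:gain}, the second entry of the maximum can be deleted. With \eqref{eq:iss}, this gives on $[0,T^*)$
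\begin{equation}\label{eq:bounds}
\|r(t)\|\le M:=\bar\gamma^{-1}(\beta(c,0)),\qquad
\|x(t)\|\le B:=\max\{\tilde\beta(c,0),\tilde\gamma(M)\}.
\end{equation}
Since $B\to0$ as $c\to0$, the origin is stable.

\smallskip
(2) \emph{Zeno-free behavior.} By \eqref{eq:gain}, there is $\tau>0$, depending only on $c$, with $\tau\bar\gamma(s)\le s$ on $[0,M+1]$. Let $t_{k+1}<\infty$. Then $\rho_k(t_{k+1})\le M$ by \eqref{eq:bounds} and continuity. Hence the set in \eqref{eq:law} contains times $t$ arbitrarily close to $t_{k+1}$ with $\rho_k(t)\le M+1$. At these times,
\[
(t-t_k)\,\bar\gamma(\rho_k(t))>\rho_k(t)\ge\tau\,\bar\gamma(\rho_k(t)).
\]
Therefore $t_{k+1}-t_k\ge\tau$. As $x$ is bounded, it follows that $T^*=\infty$.

\smallskip
(3) \emph{Convergence.} Let $E(a)\le M$ be the supremum of $\|r(t)\|$ over all $t\ge a$ and all solutions with $\|x(0)\|\le c$. It is nonincreasing in $a$, so it has a limit $L\ge0$. Let $t\ge3a>0$ with $t\in(t_k,t_{k+1})$. If $t_k<2a$, the second member of \eqref{eq:key} is at most $M/a$. If $t_k\ge2a$, the last member is at most $\max\{\beta(B,a),\gamma(E(a))\}$. Thus
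\[
\bar\gamma(E(3a))\le\max\{M/a,\ \beta(B,a),\ \gamma(E(a))\}.
\]
Letting $a\to\infty$ gives $\bar\gamma(L)\le\gamma(L)$, so $L=0$. Finally, \eqref{eq:iss} yields
\[
\|x(2a)\|\le\max\{\tilde\beta(B,a),\ \tilde\gamma(E(a))\}\to0\qquad\text{as }a\to\infty,
\]
and this bound is the same for all solutions with $\|x(0)\|\le c$.
\end{proof}

\begin{remark}\label{rem:strength}
Theorem~2.1 of \cite{ZCHD} asserts Objectives 1) and 2) under Assumption~\ref{ass:main} and the conditions
\[
\lim_{s\to0^+}\frac{\gamma(s)}{s}<\infty,\qquad
\bar\gamma\ge\epsilon\gamma\ \text{ for some }\epsilon>1,\qquad
\lim_{s\to0^+}\frac{\bar\gamma(s)}{s}=C_s\in(0,\infty).
\]
These imply \eqref{eq:gain}, so Theorem~\ref{thm:main} contains that theorem in full.
\end{remark}

\begin{remark}
In \cite{ZCHD}, the margin $\epsilon$ drives the iteration over time windows, and the positivity of $C_s$ is used to bound the sampling intervals from above. Here one passage to the limit replaces the iteration, and the term $M/a$ replaces the upper bound. The same term covers the case in which sampling stops.
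\end{remark}

Proposition~2.1 of \cite{ZCHD} states that the sampling intervals tend to $1/C_s$. Section~\ref{sec:example} shows that this can fail, but it holds once the intervals without error are left out.

\begin{proposition}\label{prop:period}
In Theorem~\ref{thm:main}, suppose also that $\bar\gamma(s)/s\to C_s>0$ as $s\to0^+$. For a given solution, let $K$ be the set of indices $k$ with $t_{k+1}<\infty$ and $s_k:=\rho_k(t_{k+1})>0$. If $K$ is infinite, then $t_{k+1}-t_k\to1/C_s$ as $k\to\infty$ in $K$.
\end{proposition}

\begin{proof}
By continuity, the two sides of the inequality in \eqref{eq:law} agree at $t_{k+1}$. Hence $t_{k+1}-t_k=s_k/\bar\gamma(s_k)$ for $k\in K$. Steps (2) and (3) give $s_k\le E(k\tau)\to0$.
\end{proof}

\subsection{Interconnected Systems}

Now let the plant be
\begin{equation}\label{eq:zx}
\dot z=q(z,x,u),\qquad \dot x=f(z,x,u),\qquad y=x,
\end{equation}
where $q$ and $f$ are continuous and vanish at the origin, and $z$ is not measured. We keep \eqref{eq:hold}, \eqref{eq:r} and \eqref{eq:law}, and the objectives refer to the full state $(z,x)$. The next assumption collects the hypotheses on the plant in \cite[Theorem~2.2]{ZCHD}.

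\begin{assumption}\label{ass:zx}
The solutions of \eqref{eq:zx} with $u=g(x)-r$, for every bounded piecewise continuous input $r$, satisfy for $t>a$
\begin{align}
\|z(t)\|&\le\max\{\beta_z(\|z(a)\|,t-a),\ \gamma_z^x(\|x_{[a,t]}\|),\ \gamma_z^r(\|r_{[a,t]}\|)\},\label{eq:az}\\
\|x(t)\|&\le\max\{\beta_x(\|x(a)\|,t-a),\ \gamma_x^z(\|z_{[a,t]}\|),\ \gamma_x^r(\|r_{[a,t]}\|)\},\label{eq:ax}\\
\|\xi(t)\|&\le\max\{\gamma_\xi^z(\|z_{[a,t]}\|),\ \gamma_\xi^x(\|x_{[a,t]}\|),\ \gamma_\xi^r(\|r_{[a,t]}\|)\},\label{eq:axi}
\end{align}
where $\beta_z,\beta_x\in\mathcal{KL}$, all gains are in $\mathcal K_\infty$, and $\gamma_z^x\circ\gamma_x^z(s)<s$ for $s>0$.
\end{assumption}

\begin{theorem}\label{thm:zx}
Let Assumption~\ref{ass:zx} hold, and set
\begin{gather*}
\bar\gamma_z^r=\max\{\gamma_z^r,\ \gamma_z^x\circ\gamma_x^r\},\qquad
\bar\gamma_x^r=\max\{\gamma_x^r,\ \gamma_x^z\circ\gamma_z^r\},\\
\gamma=\max\{\gamma_\xi^z\circ\bar\gamma_z^r,\ \gamma_\xi^x\circ\bar\gamma_x^r,\ \gamma_\xi^r\}.
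\end{gather*}
If $\bar\gamma\in\mathcal K_\infty$ satisfies \eqref{eq:gain}, then the controller \eqref{eq:hold} with the law \eqref{eq:law} achieves Objectives 1) and 2) uniformly for \eqref{eq:zx}.
\end{theorem}

\begin{proof}
Suppose that numbers $Z,X,R,b\ge0$ satisfy
\begin{equation}\label{eq:system}
\begin{gathered}
Z\le\max\{b,\gamma_z^x(X),\gamma_z^r(R)\},\qquad
X\le\max\{b,\gamma_x^z(Z),\gamma_x^r(R)\},\\
\bar\gamma(R)\le\max\{\gamma_\xi^z(Z),\gamma_\xi^x(X),\gamma_\xi^r(R)\},
\end{gathered}
\end{equation}
and put $b'=\max\{b,\gamma_z^x(b),\gamma_x^z(b)\}$. Substitute the first two inequalities into each other. The terms $\gamma_z^x\circ\gamma_x^z(Z)$ and $\gamma_x^z\circ\gamma_z^x(X)$ can be deleted, because the small gain condition holds in both orders (conjugate it by $\gamma_z^x$). Insert the results into the third inequality and delete $\gamma(R)$ by \eqref{eq:gain}. We obtain
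\begin{equation}\label{eq:solved}
Z\le\max\{b',\bar\gamma_z^r(R)\},\quad
X\le\max\{b',\bar\gamma_x^r(R)\},\quad
\bar\gamma(R)\le\max\{\gamma_\xi^z(b'),\gamma_\xi^x(b')\}.
\end{equation}

Fix $c>0$ and consider the solutions with $\|(z(0),x(0))\|\le c$. The first two inequalities of \eqref{eq:key} still hold, since they use only \eqref{eq:r} and \eqref{eq:law}. Together with \eqref{eq:az}--\eqref{eq:axi}, they show that $\|z_{[0,t]}\|$, $\|x_{[0,t]}\|$, $\|r_{[0,t]}\|$ satisfy \eqref{eq:system} with $b=\max\{\beta_z(c,0),\beta_x(c,0)\}$. By \eqref{eq:solved}, the three signals have a common bound $B$ that depends only on $c$ and tends to zero with $c$. This proves stability, and Step (2) of the proof of Theorem~\ref{thm:main} applies with $M=B$.

Let $Z(a)$, $X(a)$, $R(a)$ be the suprema of $\|z(t)\|$, $\|x(t)\|$, $\|r(t)\|$ over $t\ge a$ and over these solutions. From \eqref{eq:az}--\eqref{eq:axi} and the two cases in Step (3),
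\begin{align*}
Z(3a)&\le\max\{\beta_z(B,a),\ \gamma_z^x(X(a)),\ \gamma_z^r(R(a))\},\\
X(3a)&\le\max\{\beta_x(B,a),\ \gamma_x^z(Z(a)),\ \gamma_x^r(R(a))\},\\
\bar\gamma(R(3a))&\le\max\{B/a,\ \gamma_\xi^z(Z(a)),\ \gamma_\xi^x(X(a)),\ \gamma_\xi^r(R(a))\}.
\end{align*}
The limits as $a\to\infty$ therefore satisfy \eqref{eq:system} with $b=0$, and they vanish by \eqref{eq:solved}.
\end{proof}

\begin{remark}
Theorem~2.2 of \cite{ZCHD} requires $\bar\gamma\ge\epsilon\gamma$ with $\epsilon>1$ and a positive limit of $\bar\gamma(s)/s$ at zero. We read this limit as finite, as it is in Theorem~2.1 of \cite{ZCHD}, to which the proof there is reduced. These conditions again imply \eqref{eq:gain}.
\end{remark}

\section{Example}\label{sec:example}

This section shows that the sampling intervals of a single solution can be unbounded. It is not needed for the proofs above. Take
\begin{equation}\label{eq:example}
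\dot x_1=-x_1,\qquad \dot x_2=\phi(x_1)+u,\qquad y=x_2,\qquad g(y)=-y,
\end{equation}
where $\phi$ is continuous and $|\phi(s)|\le|s|$. For $u=-x_2-r$, variation of constants gives
\[
|x_1(t)|\le e^{-t}\|x(0)\|,\qquad |x_2(t)|\le(1+t)e^{-t}\|x(0)\|+\|r_{[0,t]}\|.
\]
Since $\xi=x_2-\phi(x_1)+r$, both $\|x(t)\|$ and $|\xi(t)|$ are at most $(2+t)e^{-t}\|x(0)\|+2\|r_{[0,t]}\|$. So Assumption~\ref{ass:main} holds with $\beta(s,t)=\tilde\beta(s,t)=2(2+t)e^{-t}s$ and $\gamma(s)=\tilde\gamma(s)=4s$. The gain $\bar\gamma(s)=5s$ meets all the conditions in Remark~\ref{rem:strength}, and \eqref{eq:law} becomes
\[
t_{k+1}=\inf\{t>t_k+\tfrac15:\ \rho_k(t)>0\}.
\]

Define $w:\mathbb R\to\mathbb R$ by
\[
w(t)=\frac{e^{-j^2-1}}{5\pi}\,\sin^2\big(5\pi(t-j^2)\big),\qquad t\in[j^2,\,j^2+\tfrac15],\quad j=1,2,\dots,
\]
and $w(t)=0$ elsewhere. It is continuously differentiable and $|\dot w(t)|\le e^{-t}$. We may therefore choose $\phi(s)=\dot w(-\ln s)$ for $s>0$ and $\phi(s)=0$ for $s\le0$. From $x(0)=(1,0)$, the solution is $x(t)=(e^{-t},w(t))$ for as long as $u=0$. By induction, the sampling instants are
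\[
t_{2j-1}=j^2,\qquad t_{2j}=j^2+\tfrac15,\qquad j=1,2,\dots,
\]
because $w$ vanishes at each of them and the input thus remains zero. Hence $t_{2j+1}-t_{2j}=2j+\frac45\to\infty$.

Consequently, the bound $t_{k+1}-t_k\le T_{\max}$ in the convergence step of \cite{ZCHD} is not valid in general, and the restriction to $K$ in Proposition~\ref{prop:period} cannot be dropped. The bound fails only on intervals where $r$ vanishes identically, and the original argument would have to treat these separately. Step (3) needs no such treatment.

\section{Conclusion}

Under the ISS and IOS assumptions of \cite{ZCHD}, the stabilization theorem for the law \eqref{eq:law} was reduced to the inequality \eqref{eq:key}. Its supremum gives stability and its limit gives convergence, provided that $\bar\gamma$ exceeds the IOS gain pointwise. A linear bound on $\bar\gamma$ near zero excludes Zeno behavior. The same reasoning covers two interconnected subsystems under a small gain condition, and in neither case is an upper bound on the sampling intervals required.

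\end{document}
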